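\documentclass{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\DL}[1]{\mathcal{#1}}
\newcommand{\eqm}{=_{\sf m}}
\newcommand{\Pow}{\mathcal{P}}
\newcommand{\Kb}{\mathcal{K}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\prof}{{\sf prof}}
\newcommand{\ext}{{\sf ext}}
\newcommand{\unfold}{{\sf set}}
\newcommand{\Dem}{{\sf Dem}}
\newcommand{\Sup}{{\sf Sup}}
\newcommand{\Ax}{{\sf Ax}}
\newcommand{\tow}{{\sf tow}}

\title{Complexity of Description Logics with Meta-modelling and Full Power Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Mart\'inez, Rohrer and Severi proved that consistency is ExpTime-complete in $\DL{ALCM}$, which extends $\DL{ALC}$ with axioms equating individuals and concepts. We generalise their theorem to knowledge bases that may also declare a concept to be the set of \emph{all} subsets of another. The semantics is theirs: domains consist of atoms and sets of bounded finite rank.
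From $\DL{ALC}$ up to $\DL{SHI}$ and $\DL{SHQ}$, consistency stays ExpTime-complete with any fixed number of these powertype axioms, and with up to $\log_2\log^*n-1$ of them in a knowledge base of size $n$. With $(1+\varepsilon)\log_2\log^*n$ of them it is NExpTime-complete. With no bound on their number, it is NExpTime-complete from $\DL{ALC}$ up to $\DL{SHOIQ}$, and N2ExpTime-complete for $\DL{SROIQ}$.
\end{abstract}

\section{Introduction}

We ask how much set theory the meta-modelling of Motz, Rohrer and Severi~\cite{Motz15} can take on before reasoning becomes harder. In their approach, an axiom $a\eqm A$ says that the individual $a$ and the concept $A$ denote the same well-founded set. Consistency in $\DL{ALC}$ is ExpTime-hard~\cite{Schild91}. Mart\'inez, Rohrer and Severi~\cite{MRS15} gave a matching upper bound for $\DL{ALCM}$, its extension with such axioms.

These axioms turn finitely many named concepts into objects. We add \emph{powertype axioms} $B\eqm\Pow(A)$, which turn every subset of $A$ into an object and collect these objects in $B$. We write $\DL{LMP}$ for a logic $\DL{L}$ with both kinds of axioms.

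The closest earlier result is an ExpTime upper bound of Giordano and Policriti~\cite{GP19} for $\DL{ALC}$ with a power-set constructor. That constructor collects only the subsets that happen to lie in the domain, and their sets need be neither extensional nor well-founded. For the full power set we know of no earlier decidability result, even over $\DL{ALC}$. The sizes of concepts now obey exponential equations, they may be uncountable, and the anonymous elements must also fit into a well-founded order.

Let $n$ be the size of the knowledge base and $k$ its number of powertype axioms. Logarithms are to base $2$. We put $\tow(0)=1$ and $\tow(j+1)=2^{\tow(j)}$, and $\log^*n$ is the least $j$ with $\tow(j)\ge n$. We prove three results.
\begin{enumerate}
\item Consistency in $\DL{SHIMP}$ and in $\DL{SHQMP}$ is ExpTime-complete for every fixed $k$, and also for $k\le\log\log^*n-1$. The theorem of~\cite{MRS15} is the case of $\DL{ALC}$ and $k=0$.
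\item Neither restriction can be relaxed much. For every $\varepsilon>0$, $\DL{ALCMP}$ is NExpTime-hard with $k\le(1+\varepsilon)\log\log^*n$. Both $\DL{ALCOMP}$ and $\DL{ALCIQMP}$ are NExpTime-hard with $k=1$.
\item For unbounded $k$, consistency is NExpTime-complete from $\DL{ALCMP}$ up to $\DL{SHOIQMP}$, and N2ExpTime-complete in $\DL{SROIQMP}$.
\end{enumerate}
In particular, $\DL{SHOIQ}$ and $\DL{SROIQ}$, the logics behind OWL, admit meta-modelling and full power sets with no increase in complexity.

\section{Meta-modelling with Powertypes}

The powertype of a class is the class of all its subclasses, a notion that goes back to Cardelli~\cite{Cardelli88}. Take an ontology of monitoring stations in which any set of stations is a possible network:
\[ \mathit{Network}\eqm\Pow(\mathit{Station}). \]
Together with $\mathit{coastal}\eqm\mathit{Coastal}$ and $\mathit{Coastal}\sqsubseteq\mathit{Station}$, this entails the assertion $\mathit{Network}(\mathit{coastal})$. Other consequences depend on subsets that have no name.

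\begin{example}
Suppose that each network needs a hub of its own:
\[ \mathit{Network}\sqsubseteq\exists\mathit{hub}.\mathit{Station},\qquad
\mathit{Station}\sqsubseteq{\le}1\,\mathit{hub}^-.\top. \]
By Cantor's theorem the ontology is inconsistent. It would be consistent if $\mathit{Network}$ contained only those sets of stations that a model chooses to put in its domain.
\end{example}

\begin{example}
Suppose instead that an $\DL{ALCIQ}$ Tbox forces infinitely many stations. Then every model is uncountable, so no model can be obtained by unravelling a finite tableau.
\end{example}

\section{The Description Logics from $\DL{ALC}$ to $\DL{SROIQ}$}

We use the standard extensions of $\DL{ALC}$ by transitive roles ($\DL S$), role inclusions ($\DL H$), nominals ($\DL O$), inverse roles ($\DL I$) and qualified number restrictions on simple roles ($\DL Q$), as well as $\DL{SROIQ}$~\cite{HKS06}. Numbers are written in binary. Role axioms belong to the Tbox. As in~\cite{MRS15}, Aboxes may contain $a=b$ and $a\ne b$.

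\begin{definition}[Normal Form]
A knowledge base is \emph{normal} if it consists of inclusions between Boolean combinations of concept names, an axiom $I_a\equiv\{a\}$ for each individual $a$, and axioms of the forms
\[ A\sqsubseteq{\ge}m\,R.B,\quad A\sqsubseteq{\le}m\,R.B,\quad
A\equiv\exists R.{\sf Self},\quad R\sqsubseteq R',\quad {\sf Disj}(R,R'). \]
Here $A,B,I_a$ are concept names, and $R,R'$ are role names or their inverses.
\end{definition}

\begin{lemma}[Normalisation~\cite{Tobies01,Kazakov08}]\label{lem:normal}
From a $\DL{SHOIQ}$ knowledge base one can compute in polynomial time a normal one that has the same models once the roles and the new names are forgotten. For $\DL{SROIQ}$ this takes exponential time. A $\DL{SHOI}$ input yields only the restrictions ${\ge}1$ and ${\le}0$, a $\DL{SHOQ}$ input yields no inverses, and neither yields ${\sf Self}$ or ${\sf Disj}$.
\end{lemma}

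We recall why the domain and the old concept names are preserved. The construction expresses the Abox with nominals and names all subconcepts. It replaces each universal restriction on a non-simple role by restrictions that follow an automaton for the role chains implying that role. It then drops the transitivity and chain axioms. A model of the input is expanded by interpreting the new names. A model of the output becomes a model of the input when its non-simple roles are closed under the role axioms.

A \emph{type} is a set of concept names from the signature at hand. The type of an element is the set of names that it satisfies.

\begin{theorem}[Complexity of $\DL{SHOI}$ and $\DL{SHOQ}$]\label{thm:classical}
In $\DL{SHOI}$ and in $\DL{SHOQ}$, consistency is in ExpTime, and every consistent knowledge base has a finite model.
\end{theorem}

After normalisation, the upper bounds are special cases of those for $\DL{ZOI}$~\cite{CEO09} and $\DL{ALCOSCC}$~\cite{BBDK25}. The finite models also come from the normal form. For $\DL{SHOI}$, identify elements of equal type. For $\DL{SHOQ}$, let $c$ exceed the sum of the numbers in all restrictions, and keep $c$ elements of each type, or all of them if there are fewer. Each kept element retains its loops and the edges that witness its at-least restrictions. These edges are redirected to distinct other kept elements of the same types.

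\section{Systems of Cardinal Constraints}

This section provides the arithmetic that we need. We use the axiom of choice, but no hypothesis on the continuum. As usual, $\beth_0=\aleph_0$, $\beth_{j+1}=2^{\beth_j}$ and $\beth_\omega=\sup_j\beth_j$.

\begin{definition}[Cardinal System]
A \emph{cardinal system} is a finite set of constraints of the forms $s\le t$, $x=2^y$, ``$x$ is finite'' and ``$x$ is infinite''. Variables range over cardinals, and $s,t$ are sums of variables and natural numbers written in binary.
\end{definition}

\begin{theorem}[Chistikov, Mansutti and Starchak~\cite{CMS24}]\label{thm:cms}
Solvability over $\mathbb N$ of systems of linear inequalities with binary integer coefficients and equations $x=2^y$ is in NP.
\end{theorem}

\begin{lemma}\label{lem:cardinal}
Solvability of cardinal systems is in NP. A solvable system has a solution with all values below $\beth_\omega$.
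\end{lemma}

\begin{proof}
Guess which variables are infinite. Check the finiteness constraints, and check that in each $x=2^y$ both variables or neither are infinite. Consider an inequality $s\le t$ that contains an infinite variable. Reject if $t$ contains none. Otherwise replace it by one constraint $x\le y$ for each infinite $x$ in $s$, where $y$ is a guessed infinite variable of $t$. This is correct because an infinite sum of finitely many cardinals equals its largest term.

The system now splits in two. Theorem~\ref{thm:cms} handles the finite variables. The infinite ones have only constraints $x\le y$ and $x=2^y$. Replace these by $r_x\le r_y$ and $r_x=r_y+1$. Such difference constraints can be solved over $\mathbb N$ in polynomial time, and a solution gives the cardinal solution $x=\beth_{r_x}$.

If the difference constraints have no solution, they contain a cycle of inequalities $r_x+v\le r_y$, with $v\in\{-1,0,1\}$, whose weights $v$ have a positive sum $u$. Write $\exp^j$ for the $j$-fold iterate of $\kappa\mapsto2^\kappa$. In a cardinal solution, each of these inequalities would give $\exp^{j+v}(x)\le\exp^j(y)$ for all $j\ge1$. Going round the cycle gives $\exp^{j+u}(x)\le\exp^j(x)$ for large $j$, against Cantor's theorem. \qed
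\end{proof}

We next describe the possible sizes of the types in a model. The colours and stars in the proof follow Pratt-Hartmann~\cite{PH05}.

\begin{theorem}[Sizes of Types]\label{thm:spectrum}
Given a normal knowledge base $\Ob$, a nondeterministic exponential-time algorithm outputs a cardinal system that has, among others, a variable $x_\tau$ for each type $\tau$. A family of cardinals $(\kappa_\tau)$ extends to a solution of some output if and only if $\Ob$ has a model with exactly $\kappa_\tau$ elements of each type $\tau$.
\end{theorem}

\begin{proof}
Let $T$ be the number of types, and let $c$ be one plus the sum of the numbers in all restrictions. The \emph{link} from $x$ to $y$ is the set of roles, inverses included, that contain $(x,y)$. If it is $\ell$, the link from $y$ to $x$ is the set $\ell^-$ of their inverses. A link is \emph{legal} if it and its inverse respect the role axioms. Distinct elements with a non-empty link are \emph{neighbours}. The \emph{sort} of $x$ is its type together with its loop, the link from $x$ to $x$. A sort is \emph{legal} if it satisfies the Boolean and ${\sf Self}$ axioms and its loop is legal and equal to its own inverse.

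\smallskip\noindent\emph{Simplifying a model.}
For each $x$ choose a set $W(x)$ of fewer than $c$ neighbours. It contains every neighbour counted by an at-most restriction that applies to $x$. Together with $x$, it also contains enough witnesses for the at-least restrictions that apply to $x$. Erase the link between distinct $x,y$ whenever $y\notin W(x)$ and $x\notin W(y)$. The result is still a model.

Call a link \emph{one-sided from $x$ to $y$} if $y\in W(x)$ and $x\notin W(y)$. No at-most restriction at $y$ counts such a link, and this fact depends only on the link and the two types.

Let $K_0$ contain $c$ elements of each type, or all of them if there are fewer. Let $K_1=K_0\cup\bigcup_{x\in K_0}W(x)$ and $K=K_1\cup\bigcup_{x\in K_1}W(x)$, so that $|K|\le c^3T$. For every $x\notin K_1$, remove all one-sided links from $x$ and reattach them to distinct elements of $K_0$ of the same types as the old targets. There are enough such elements. No pair receives two links, because any earlier link between $x$ and $K_0$ was one-sided from $x$. The result is a model with the same types.

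Every one-sided link now ends in $K$. Hence each element outside $K$ has fewer than $c$ neighbours. Going along a well-order, give these elements numbers below $c^2$, so that elements at distance one or two in the graph outside $K$ get different numbers. The \emph{colour} of such an element is its sort and its number. Each element of $K$ gets a colour of its own, which we call \emph{single}. An element of a non-single colour then has at most one neighbour of each colour, and none of its own colour.

\smallskip\noindent\emph{The system.}
Guess an exponentially bounded set of colours, a legal sort for each, and which colours are single. A variable $n_\gamma$ counts the elements of colour $\gamma$. For $\gamma\ne\delta$ and a non-empty legal link $\ell$, a variable $n_{\gamma\ell\delta}$ counts the pairs with colours $\gamma,\delta$ and link $\ell$. The constraints are as follows.
\begin{enumerate}
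\item Each $x_\tau$ is the sum of the $n_\gamma$ over the colours of type $\tau$. Also $\sum_\tau x_\tau\ge1$, and $\sum_{\tau\ni I_a}x_\tau=1$ for each $a$. If $\gamma$ is single, $n_\gamma=1$.
\item We have $n_{\gamma\ell\delta}=n_{\delta\ell^-\gamma}$. If $\gamma$ and $\delta$ are both single, $\sum_\ell n_{\gamma\ell\delta}\le1$.
\item Let $\gamma$ be single, and let a restriction on $R.B$ apply to it. Add up the $n_{\gamma\ell\delta}$ with $R\in\ell$ and $B$ in the type of $\delta$, and add $1$ if the loop is counted. The total must obey the bound of the restriction.
\item Let $\gamma$ be non-single. A \emph{star} gives each colour $\delta\ne\gamma$ one legal link, possibly empty, so that these links and the loop satisfy the restrictions that apply to $\gamma$.

Stars are the paths from source to sink in the following acyclic graph. A node records how many colours have been read and holds a counter for each restriction, capped at its bound plus one. The counters of the source reflect the loop. An arc labelled $(\delta,\ell)$ reads the next colour $\delta$ and updates the counters. A node that has read all colours leads to the sink if its counters obey the bounds. This graph has exponential size.

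Take a flow variable for each arc. The outflow of the source must be $n_\gamma$, and inflow must equal outflow at all nodes other than the source and the sink. Each $n_{\gamma\ell\delta}$ must be the total flow on the arcs labelled $(\delta,\ell)$.
\end{enumerate}
A simplified model gives a solution, in which the flow on an arc is the number of elements whose star uses it.

\smallskip\noindent\emph{From a solution to a model.}
Take $n_\gamma$ elements of each colour $\gamma$, with the prescribed sort. If $\gamma$ is non-single, place its elements at the source. Then, in topological order, divide the elements at each node among its outgoing arcs according to the flow. This gives each element a star.

For non-single $\gamma,\delta$ and non-empty $\ell$, consider the elements of colour $\gamma$ whose star contains $(\delta,\ell)$ and those of colour $\delta$ whose star contains $(\gamma,\ell^-)$. By~2 the two sets have the same size. Join them by $\ell$ along a bijection. Join each element of a non-single colour to the elements of single colours as its star prescribes. Join two elements of single colours as $n_{\gamma\ell\delta}$ prescribes. No pair gets two links, and all links are legal. The number restrictions hold by 3 and~4, and the nominal axioms by~1. \qed
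\end{proof}

\section{The Description Logics $\DL{LMP}$}

\begin{definition}[Knowledge Base]
An \emph{Mbox} is a finite set of \emph{meta-modelling axioms} $a\eqm C$ and \emph{powertype axioms} $B\eqm\Pow(A)$, where $a$ is an individual and $A,B,C$ are concept names. A knowledge base $\Kb=(\DL T,\DL A,\DL M)$ of $\DL{LMP}$ consists of a Tbox and an Abox of $\DL L$ and an Mbox.
\end{definition}

Let $S_0$ be any non-empty set of atoms, that is, objects that are not sets. Put $S_{j+1}=S_j\cup\Pow(S_j)$. The \emph{rank} of $x$ is the least $j$ with $x\in S_j$.

\begin{definition}[Model]
A \emph{classical model} of $\Kb$ is an interpretation of its names that satisfies $\DL T$ and $\DL A$. A \emph{model} of $\Kb$ is a classical model $\I$ such that
\begin{enumerate}
\item $\Delta^\I\subseteq S_j$ for some $S_0$ and some $j\in\mathbb N$;
\item $a^\I=C^\I$ for each axiom $a\eqm C$;
\item $B^\I=\{X\mid X\subseteq A^\I\}$ for each axiom $B\eqm\Pow(A)$.
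\end{enumerate}
We call $\Kb$ \emph{consistent} if it has a model.
\end{definition}

Without the third clause this is the semantics of~\cite{MRS15}.

List the powertype axioms as $B_i\eqm\Pow(A_i)$ for $i\in[k]=\{1,\dots,k\}$. The letters $p,q$ always denote \emph{non-empty} subsets of $[k]$. Let $\J$ be a classical model with domain $D$. For $x\in D$ and $X\subseteq D$ put
\[
\begin{array}{ll}
\sigma(x)=\{i\mid x\in A_i^\J\},\qquad & \prof(X)=\{i\mid X\subseteq A_i^\J\},\\[2pt]
\pi(x)=\{i\mid x\in B_i^\J\}, & F_p=\{x\in D\mid p\subseteq\sigma(x)\}.
\end{array}
\]
The \emph{profile} $\prof(X)$ is the intersection of the $\sigma(x)$ for $x\in X$, and $\prof(\emptyset)=[k]$. A set of profile $p$ is contained in $F_p$, and adding elements of $F_p$ to it does not change its profile.

Let $N$ be the set of \emph{named} elements, the $a^\J$ for which there is an axiom $a\eqm C$. We call $\J$ \emph{coherent} if, for all axioms $a\eqm C$ and $a'\eqm C'$,
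\[ \bigl(a^\J=a'^\J\iff C^\J=C'^\J\bigr)\qquad\text{and}\qquad\pi(a^\J)=\prof(C^\J). \]
In that case $e(a^\J)=C^\J$ defines an injection $e:N\to\Pow(D)$.

\begin{definition}[Decoding]
A \emph{decoding} of $\J$ is an injective map $\ext$ from $N\cup\{y\mid\pi(y)\ne\emptyset\}$ to $\Pow(D)$ with the following properties.
\begin{enumerate}
\item For each axiom $a\eqm C$ we have $\ext(a^\J)=C^\J$.
\item For each $y$ in its domain, $\prof(\ext(y))=\pi(y)$.
\item Every subset of $D$ with non-empty profile is a value of $\ext$.
\item There is a bounded \emph{height} function $D\to\mathbb N$ under which every member of $\ext(y)$ is lower than $y$.
\end{enumerate}
\end{definition}

A classical model with a decoding is coherent. The next lemma extends the passage from basic objects to sets in~\cite{MRS15}, which is a Mostowski collapse.

\begin{lemma}\label{lem:collapse}
$\Kb$ is consistent if and only if some classical model of $\Kb$ has a decoding.
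\end{lemma}

\begin{proof}
In a model, take $\ext(y)=y$ and use rank as height.

Conversely, let $\ext$ decode $\J$. Map the elements outside the domain of $\ext$ to distinct atoms $\unfold(x)$. For the others, define $\unfold(y)=\{\unfold(x)\mid x\in\ext(y)\}$ by recursion on height. Since $\ext$ is injective, induction on the larger of the two heights shows that $\unfold(x)=\unfold(y)$ implies $x=y$. Let $\I$ be the isomorphic image of $\J$ under $\unfold$. Its ranks are bounded by~4, and it satisfies the meta-modelling axioms by~1. By 2 and~3, $B_i^\I=\{\unfold[X]\mid X\subseteq A_i^\J\}=\Pow(A_i^\I)$. \qed
\end{proof}

\section{Schedules for $\DL{LMP}$}

A decoding builds the domain in layers, and the input gives no bound on their number. We replace the layers by a short chain of sets, subject to conditions on cardinalities alone.

Let the Tbox and Abox be in normal form, over a signature that includes the names of the Mbox. Fix a coherent classical model $\J$ with domain $D$. Let $T$ be the number of types and $D_\tau$ the set of elements of type $\tau$. A named element is alone in its type. Each $F_p$ and each $e(y)$ is a union of sets $D_\tau$. Since $\sigma$ and $\pi$ depend only on the type, we also write $\sigma(\tau)$ and $\pi(\tau)$.

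\begin{definition}[Demand and Supply]
For $Z\subseteq D$ let
\[
\begin{array}{l}
\Dem_p(Z)=\{y\in Z\setminus N\mid\pi(y)=p\},\\[2pt]
\Sup_p(Z)=\{X\subseteq Z\mid\prof(X)=p\}\setminus e[N].
\end{array}
\]
Their cardinalities are $d_p(Z)$ and $s_p(Z)$. We call $Z$ \emph{balanced} if $d_p(Z)\le s_p(Z)$ for all $p$.
\end{definition}

Both cardinalities are monotone in $Z$, and the supply depends only on $Z\cap F_p$.

\begin{lemma}\label{lem:supply}
If $Z\cap F_p$ is finite, then
\[ s_p(Z)=\sum_{q\supseteq p}(-1)^{|q\setminus p|}\,2^{|Z\cap F_q|}-\bigl|\{X\in e[N]\mid X\subseteq Z,\ \prof(X)=p\}\bigr|. \]
If it is infinite, then $s_p(Z)=2^{|Z\cap F_p|}$ when $\prof(Z\cap F_p)=p$, and $s_p(Z)=0$ otherwise.
\end{lemma}

\begin{proof}
Exactly $2^{|Z\cap F_q|}$ subsets of $Z$ have a profile that contains $q$, so the first formula is inclusion--exclusion. Some subset of $Z$ has profile $p$ if and only if $Z\cap F_p$ does. In that case a subset with at most $k$ elements has profile $p$, and so do all its supersets in $Z\cap F_p$. Only finitely many of these lie in $e[N]$. \qed
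\end{proof}

The \emph{status} of $Z$ records, for each type $\tau$, whether $D_\tau\cap Z$ is empty, finite and non-empty, or infinite, and whether $D_\tau\subseteq Z$. A type $\tau'$ \emph{feeds} $\tau$ if $\emptyset\ne\pi(\tau)\subseteq\sigma(\tau')$. A type $\tau$ is \emph{ready at $Z$} if $\pi(\tau)=\emptyset$, or if $d_p(Z)+1\le s_p(Z)$ for $p=\pi(\tau)$.

\begin{definition}[Step and Leap]
Let $Z\subseteq Z'\subseteq D$. The pair $(Z,Z')$ is a \emph{step} if $d_p(Z')\le s_p(Z)$ for all $p$, and $e(y)\subseteq Z$ for all named $y\in Z'\setminus Z$. It is a \emph{leap} if
\begin{enumerate}
\item $Z$ and $Z'$ are balanced and have the same status, and
\item the types that occur in $Z'\setminus Z$ can be ordered so that each is ready at $Z$ or is fed by an earlier one.
\end{enumerate}
\end{definition}

By monotonicity, both ends of a step are balanced. If $Z$ and $Z'$ have the same status, then $Z'\setminus Z$ contains no named element.

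\begin{definition}[Schedule]
A \emph{schedule} of length $h$ is a chain $\emptyset=Z_0\subseteq\dots\subseteq Z_h=D$ in which each consecutive pair is a step or a leap, and which satisfies the following for every $p$.
\begin{description}
\item[(S1)] If $s_p(D)$ is finite, then $d_p(D)=s_p(D)$.
\item[(S2)] If $s_p(D)$ is infinite, there is a $t$ with $F_p\subseteq Z_t$ and $d_p(D\setminus Z_t)=s_p(D)$.
\end{description}
\end{definition}

\section{Correctness of Schedules}

\begin{theorem}[Correctness of Schedules]\label{thm:schedule}
Let $\J$ be a coherent classical model. If $\J$ has a decoding, it has a schedule of length at most $6T+1$. If $\J$ has a schedule and $|D|<\beth_\omega$, it has a decoding.
\end{theorem}

The two parts are Lemmas~\ref{lem:sound} and~\ref{lem:complete}. For the first we merge consecutive layers of equal status into leaps. For the second we break each leap into finitely many steps and then match demand with supply.

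\subsection{Soundness}

\begin{lemma}\label{lem:sound}
If $\J$ has a decoding, it has a schedule of length at most $6T+1$.
\end{lemma}

\begin{proof}
Let $Y_t$ be the set of elements of height less than $t$. These sets form a finite chain from $\emptyset$ to $D$. Each $(Y_t,Y_{t+1})$ is a step, because $\ext$ extends $e$ and injects $\Dem_p(Y_{t+1})$ into $\Sup_p(Y_t)$. At most $3T$ of these steps change the status. Keep those, and replace each maximal run of the others by its two ends $(Z,Z')$. The new chain has length at most $6T+1$.

We check that $(Z,Z')$ is a leap. Its ends are balanced and have the same status. Order the types by the least height of their elements in $Z'\setminus Z$. Let $y$ be such a lowest element, with $\pi(y)=p$. If $\ext(y)\subseteq Z$, then $\ext$ injects $\Dem_p(Z)\cup\{y\}$ into $\Sup_p(Z)$, so the type of $y$ is ready. Otherwise $\ext(y)$ has a member in $Z'\setminus Z$. The type of that member comes earlier and feeds the type of $y$.

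Condition (S1) holds because $\ext$ maps $\Dem_p(D)$ bijectively onto $\Sup_p(D)$. For (S2), let $s_p(D)$ be infinite and let $t$ be least with $F_p\subseteq Y_t$. The status changes from $Y_{t-1}$ to $Y_t$, so $Y_t$ was kept. Choose $x\in F_p$ of height $t-1$. The map $X\mapsto X\cup\{x\}$ preserves the profile $p$ and is at most two-to-one. As $e[N]$ is finite, $s_p(D)$ members of $\Sup_p(D)$ contain $x$. Their preimages under $\ext$ lie outside $Y_t$. \qed
\end{proof}

\subsection{Completeness}

The second phase of the next proof adapts the argument behind Esparza's reachability criterion for communication-free Petri nets~\cite{Esparza97}. Unused subsets play the part of tokens.

\begin{lemma}\label{lem:leap}
If $|D|<\beth_\omega$, every leap $(Z,Z')$ can be refined into a finite chain of steps.
\end{lemma}

\begin{proof}
We enlarge a set $Y$ from $Z$ to $Z'$ by steps, so $Y$ stays balanced. The elements of $Z'\setminus Y$ are \emph{pending}. None of them is named. Each step adds pending elements of a single type $\tau$. If $\pi(\tau)=\emptyset$ there is nothing to check. If $\pi(\tau)=p$, we only have to check the inequality for $p$.

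Suppose that $p=\pi(y)$ for some $y\in Z'\setminus Z$. The type of $y$ occurs in $Z$, so $s_p(Z)\ge d_p(Z)\ge1$, and some $X\subseteq Z$ has profile $p$. For a pending $x\in F_p$, the set $X\cup\{x\}$ also has profile $p$. It is not in $e[N]$, since by equality of status a member of $e[N]$ contained in $Z'$ is contained in $Z$. Therefore
\begin{equation}\label{eq:gain}
\text{adding a pending element of $F_p$ to $Y$ strictly enlarges $\Sup_p(Y)$.}
\end{equation}
Call such a $p$ \emph{scarce} if $Z\cap F_p$ is finite. Then $Z'\cap F_p$, $s_p(Z')$ and $d_p(Z')$ are finite. If $p$ is not scarce, Lemma~\ref{lem:supply} shows that $s_p(Y)=2^{|Y\cap F_p|}$ is infinite. Call a type $\tau$ \emph{finite} if $D_\tau\cap Z'$ is finite.

\smallskip\noindent\emph{Phase 1.}
Add, one at a time, the pending elements of finite types whose value of $\pi$ is empty or not scarce. These are steps, because the supply concerned is infinite.

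\smallskip\noindent\emph{Phase 2.}
We add the finitely many pending $x$ for which $\pi(x)$ is scarce. Form a graph whose vertices are their values $\pi(x)$. Each such $x$ contributes an edge from $\pi(x)$ to every vertex $q\subseteq\sigma(x)$. A vertex $p$ is \emph{marked} if $d_p(Y)<s_p(Y)$. Adding one element with a marked value of $\pi$ is a step. We maintain the invariant that \emph{every vertex is reachable from a marked vertex}.

To see that it holds at the start, use induction along the order of types in the leap. Let $\pi(\tau)=p$ be scarce. Phase~1 did not change $d_p$. So if $\tau$ is ready at $Z$, then $p$ is marked. Otherwise an earlier type $\tau'$ feeds $\tau$, and $\tau'$ is finite. If $\pi(\tau')$ is scarce, there is an edge from $\pi(\tau')$ to $p$. If it is not, Phase~1 added an element of type $\tau'$, and $p$ is marked by~\eqref{eq:gain}.

While vertices remain, choose a strongly connected component that no edge enters from outside. It contains a marked vertex $p$. There are two cases.
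\begin{itemize}
\item Suppose $p$ lies on a simple cycle, possibly a loop. Add an element $x$ that contributes the edge of the cycle leaving $p$. By~\eqref{eq:gain}, every remaining vertex $q\subseteq\sigma(x)$ is now marked. This includes $q=p$, for which demand rose by one and supply by at least one. If $p$ is still a vertex, the rest of the cycle leads to it from a marked vertex. A path that used an edge of $x$ can start at the end of the last such edge. All other paths survive, and no vertex but $p$ can lose its mark.
\item Suppose $p$ lies on no cycle. Then no edge enters $p$. Since $Z'\cap F_p$ is finite and Phase~1 is over, no pending element lies in $F_p$. Hence $s_p(Y)=s_p(Z')\ge d_p(Z')$. Add any pending $x$ with $\pi(x)=p$. If $p$ remains a vertex, it remains marked. The targets of the edges of $x$ are marked by~\eqref{eq:gain}.
\end{itemize}
The invariant is preserved in both cases, so the phase adds all its elements.

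\smallskip\noindent\emph{Phase 3.}
Each type with pending elements now has infinitely many elements in $Y$. Among these types choose $\tau$ with $\kappa=|D_\tau\cap Y|$ least. If $\pi(\tau)=\emptyset$, add all its pending elements. Otherwise let $p=\pi(\tau)$, which is not scarce. If no pending element lies in $F_p$, then $s_p(Y)=s_p(Z')\ge d_p(Z')$, and again we add them all. If some pending element lies in $F_p$, the choice of $\tau$ gives $|Y\cap F_p|\ge\kappa$, and so $s_p(Y)\ge2^\kappa$. Add $2^\kappa$ pending elements of type $\tau$, or all of them if there are fewer.

Each of these steps finishes a type or raises its size in $Y$ from an infinite $\kappa$ to $2^\kappa$. As $|D|<\beth_\omega$, there are only finitely many steps. \qed
\end{proof}

\begin{lemma}\label{lem:complete}
If $\J$ has a schedule and $|D|<\beth_\omega$, it has a decoding.
\end{lemma}

\begin{proof}
Refinement preserves (S1) and (S2). By Lemma~\ref{lem:leap} we may thus assume that the schedule consists of steps. Let the height of $x$ be the least $t$ with $x\in Z_t$.

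Fix $p$, and put $U_t=\Dem_p(Z_t)$ and $Q_t=\Sup_p(Z_{t-1})$, with $Q_0=\emptyset$. Both sequences increase, and $|U_t|\le|Q_t|$. We define an injection $f_p$ on $U_1,U_2,\dots$ in turn, with $f_p[U_t]\subseteq Q_t$. Whenever $Q_t$ is infinite, we leave $|Q_t|$ of its members unused.

If $Q_t$ is finite, counting shows that $f_p$ extends to $U_t$. If $Q_t$ is infinite, then $Q_t\setminus f_p[U_{t-1}]$ has size $|Q_t|$. This holds either because $|Q_{t-1}|<|Q_t|$ or because of the members left unused. Split this set into two parts of size $|Q_t|$ and use only one of them.

If $s_p(D)$ is finite, $f_p$ maps onto $\Sup_p(D)$ by (S1). Otherwise take $t$ from (S2) and let $W=\Dem_p(D\setminus Z_t)$. The set $\Sup_p(D)\setminus f_p[U_t]$ contains $f_p[W]$, so its size is $s_p(D)=|W|$. Redefine $f_p$ on $W$ as a bijection onto this set. The new values are subsets of $F_p\subseteq Z_t$, so their members are lower than every element of $W$.

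The maps $e$ and $f_p$ have pairwise disjoint domains and pairwise disjoint ranges. Their union is a decoding. \qed
\end{proof}

\section{A NExpTime Decision Procedure for $\DL{SHOIQMP}$}

The procedure guesses the shape of a schedule and leaves the cardinalities to a cardinal system.
\begin{enumerate}
\item Normalise the Tbox and Abox. Run the algorithm of Theorem~\ref{thm:spectrum} to obtain a system with variables $x_\tau$.
\item Guess $h\le6T+1$ and add $x_\tau=z_{\tau,1}+\dots+z_{\tau,h}$. The new variable $z_{\tau,t}$ stands for $|D_\tau\cap(Z_t\setminus Z_{t-1})|$. Guess whether it is zero, finite and positive, or infinite, and add that constraint. Reject if the set of non-empty types violates coherence.
\item Guess which pairs $(Z_{t-1},Z_t)$ are steps and which are leaps. For each leap, guess the order of the types and which of them are to be ready. Guess the indices in (S2).
\item Check the conditions of a schedule that concern statuses, feeding, and the inclusions $e(y)\subseteq Z_t$ and $F_p\subseteq Z_t$. Add the conditions on demand and supply to the system.
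\item Accept if the algorithm of Lemma~\ref{lem:cardinal} accepts the system.
\end{enumerate}

\begin{theorem}\label{thm:nexp}
Consistency is in NExpTime for $\DL{SHOIQMP}$ and in N2ExpTime for $\DL{SROIQMP}$.
\end{theorem}

\begin{proof}
The guesses of item~2 determine coherence and the status of every $Z_t$. They therefore determine the inclusions in item~4, the case of Lemma~\ref{lem:supply} that applies to each $s_p(Z_t)$, and the last term of its first formula. Each demand and each $|Z_t\cap F_q|$ is a sum of variables. So each $s_p(Z_t)$ can be defined with auxiliary variables. In the finite case, negative terms are moved to the other side of the equation. The whole system has size exponential in that of the normalised knowledge base. Lemmas~\ref{lem:normal} and~\ref{lem:cardinal} give the time bounds.

If $\Kb$ is consistent, Lemma~\ref{lem:collapse} and Theorem~\ref{thm:schedule} give a coherent classical model with a schedule of length at most $6T+1$. By Theorem~\ref{thm:spectrum}, some run accepts.

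If a run accepts, take a solution with values below $\beth_\omega$. Theorem~\ref{thm:spectrum} gives a classical model with $|D_\tau|=x_\tau$. It is coherent, and $|D|<\beth_\omega$. Dividing each $D_\tau$ into parts of sizes $z_{\tau,t}$ gives a schedule. By Theorem~\ref{thm:schedule} and Lemma~\ref{lem:collapse}, $\Kb$ is consistent. \qed
\end{proof}

\section{An ExpTime Decision Procedure for Few Powertypes}

In this section $\Kb$ is a knowledge base of $\DL{SHIMP}$ or $\DL{SHQMP}$, not normalised. These logics allow elements to be copied. We use this to show that exact sizes matter only in a part of the model whose size is bounded in terms of $k$.

\begin{lemma}[Copying]\label{lem:copy}
Let $\J$ be a classical model of $\Kb$ with domain $D$. Let $g:D'\to D$ and $\iota:D\to D'$ satisfy $g(\iota(d))=d$. Then $\Kb$ has a classical model $\J'$ with domain $D'$ in which $A^{\J'}=g^{-1}[A^\J]$ and $a^{\J'}=\iota(a^\J)$.
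\end{lemma}

\begin{proof}
For $\DL{SHI}$ let $R^{\J'}=\{(x,y)\mid(g(x),g(y))\in R^\J\}$. For $\DL{SHQ}$ let $R^{\J'}=\{(x,\iota(d))\mid(g(x),d)\in R^\J\}$. Role inclusions, transitivity, role assertions, equalities and inequalities are preserved. Induction on concepts gives $C^{\J'}=g^{-1}[C^\J]$ for every concept $C$ of the logic. \qed
\end{proof}

The \emph{region} of an element $x$ is the pair $(\sigma(x),\pi(x))$. There are $4^k$ regions. On a set $\Lambda$ of regions, draw an edge $\rho\to\rho'$ if $\emptyset\ne\pi(\rho')\subseteq\sigma(\rho)$. A region of $\Lambda$ is \emph{large} if it is reachable, in zero or more steps, from a cycle or from a region with empty $\pi$. Otherwise it is \emph{small}. An element is large or small according to its region.

\begin{definition}[Skeleton]
Let $\I$ be a model of the powertype axioms. Its \emph{skeleton} $\Sigma=(\Lambda,H)$ consists of the set $\Lambda$ of regions that occur in $\I$ and the family $H\subseteq\Delta^\I$ of all sets of small elements with non-empty profile. Each member of $H$ is labelled with its region.
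\end{definition}

Let $V_0=\emptyset$ and $V_{j+1}=\Pow(V_j)$. Put $w=\tow(2^k)$, so that $|V_{2^k}|\le w$ and $4^k\le w$.

\begin{lemma}\label{lem:small}
Every small element belongs to $H$, and $H\subseteq V_{2^k}$.
\end{lemma}

\begin{proof}
A small $y$ has $\pi(y)\ne\emptyset$, so it is a subset of $\Delta^\I$ of profile $\pi(y)$. The region of each member has an edge to that of $y$. Hence the members are small and $y\in H$.

Let $x_1\in\dots\in x_m$ be small. If $\pi(x_i)=\pi(x_j)$ with $i<j$, the regions of $x_i,\dots,x_{j-1}$ form a closed walk, which is impossible. So $m\le2^k-1$, and all small elements lie in $V_{2^k-1}$. \qed
\end{proof}

A \emph{candidate} is a pair $\Sigma=(\Lambda,H)$ in which $\Lambda$ is a set of regions and $H\subseteq V_{2^k}$ is labelled with regions of $\Lambda$. We require that $H$ consists exactly of the sets of its own small members that have non-empty profile, as computed from the labels. Every skeleton is a candidate.

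Each region is described by a Boolean concept. Let $\Ax(\Sigma)$ consist of the following axioms, which use new names.
\begin{enumerate}
\item The regions outside $\Lambda$ are empty, and each region of $\Lambda$ contains a new individual.
\item For $X\in H$, an individual $o_X$ lies in the region that labels $X$. Moreover, $o_X\eqm C_X$ and $C_X\equiv\bigsqcup_{x\in X}\{o_x\}$.
\item Each small region is included in the union of the $\{o_X\}$ for small $X\in H$.
\item For each $p$ that is an intersection of sets $\sigma(\rho)$ with $\rho\in\Lambda$, we have $t_p\eqm C_p$ and $C_p\equiv\bigsqcap_{i\in p}A_i$. The empty intersection $[k]$ is allowed.
\end{enumerate}

\begin{lemma}\label{lem:axioms}
A model of the powertype axioms can be expanded to a model of $\Ax(\Sigma)$ if and only if its skeleton is the candidate $\Sigma$.
\end{lemma}

\begin{proof}
If the skeleton is $\Sigma$, interpret $o_X$ as $X$ and $t_p$ as $F_p$. Conversely, item~1 fixes $\Lambda$. By induction on rank, item~2 forces $o_X$ to denote $X$, and the labels to be correct. Item~3 then fixes the small elements, and these determine $H$. \qed
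\end{proof}

\begin{definition}[Seed]
A \emph{seed} for a skeleton $(\Lambda,H)$ is a finite set $E\supseteq H$ with a labelling onto $\Lambda$ and a map $\ext$. The labelling extends that of $H$, and all small elements lie in $H$. The map $\ext$ is an injection from $\{y\in E\mid\pi(y)\ne\emptyset\}$ to $\Pow(E)$. It is the identity on $H$, it satisfies $\prof(\ext(y))=\pi(y)$, and the relation $x\in\ext(y)$ is acyclic.
\end{definition}

A seed need not account for all subsets. This lets its large regions grow while its sets stay bounded in size.

\begin{lemma}[Pumping]\label{lem:pump}
For each skeleton there is a number $b$ with the following property. For every $L$, some seed has at least $L$ elements in each large region and satisfies $|\ext(y)|\le b$ for all $y$.
\end{lemma}

\begin{proof}
We first cut one seed out of a model $\I$ with the given skeleton. Start with $E$ consisting of $H$ and one element of each region. Go through the ranks $r$ from the greatest down to $1$. For each $y\in E$ of rank $r$ with $\pi(y)\ne\emptyset$, add the following members of $y$ to $E$:
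\begin{itemize}
\item one outside $A_i^\I$, for each $i\notin\pi(y)$;
\item one of rank $r-1$, if $y\ne\emptyset$;
\item one outside $y'$, for each $y'\in E$ of rank $r$ with $y\not\subseteq y'$.
\end{itemize}
Let $\ext(y)=y\cap E$. The first choice preserves profiles. The second separates sets of different ranks, and the third separates sets of equal rank. So $E$ is a seed.

We now enlarge it in three stages. It suffices to treat large $L$.

\smallskip\noindent\emph{Regions with empty $\pi$.}
Add $L$ new elements to each of them.

\smallskip\noindent\emph{Cycles.}
Treat the simple cycles $\rho_0\to\dots\to\rho_{m-1}\to\rho_0$ one after another, reading indices of regions modulo $m$. Order the current seed linearly, so that the members of $\ext(y)$ precede $y$. Let $z_0$ be the last element whose region is on the cycle. We may assume that this region is $\rho_0$. Let $X_j$ be the value of $\ext$ at some present element of region $\rho_j$. All members of $X_j$ precede $z_0$.

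Directly after $z_0$, insert new elements $z_1,\dots,z_{mL}$, where $z_j$ has region $\rho_j$ and
\[ \ext(z_j)=X_j\cup\{z_{j-1}\}. \]
The edge $\rho_{j-1}\to\rho_j$ makes the profile correct. These sets are distinct, because their last members differ. Only $\ext(z_1)$ can equal an old value $\ext(y)$. If it does, then $y$ comes after $z_0$, and hence after $z_{mL}$. Also $y\notin H$, since $z_0$ is large. Redefine $\ext(y)$ as $X_1\cup\{z_{mL}\}$, which is unused and has the same profile. The result is a seed.

\smallskip\noindent\emph{Other large regions.}
While some large region has fewer than $L$ elements, there is an edge $\rho\to\rho'$ such that $\rho$ has at least $L$ elements and $\rho'$ has fewer. Let $X$ be the value of $\ext$ at an element of $\rho'$. The sets $X\cup\{z,z'\}$, for distinct $z,z'\notin X$ of region $\rho$, have profile $\pi(\rho')$. There are at least $\binom{L-|X|}{2}$ of them, while the seed has $O(L)$ elements. For large $L$, at least $L$ of these sets are therefore unused. Add $L$ elements of region $\rho'$ with such sets as their values.

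\smallskip
The number of operations is bounded in terms of $k$. Each adds $O(L)$ elements and increases the largest size of a value by at most two. This justifies the estimate above and gives $b$. \qed
\end{proof}

Call a classical model \emph{good} if it is coherent and the relation $x\in e(y)$ on its named elements is acyclic. Goodness does not ask for any subset to be present in the domain. The next theorem supplies the missing subsets.

\begin{theorem}\label{thm:closure}
If $\Sigma$ is a skeleton and $\Kb\cup\Ax(\Sigma)$ has a finite good classical model, then $\Kb$ has a finite model.
\end{theorem}

\begin{proof}
Let $\J$ be such a classical model, with domain $D$. The set $N$ and the map $e$ refer to the Mbox of $\Kb\cup\Ax(\Sigma)$. Take a seed $E$ from Lemma~\ref{lem:pump} with $L=|H|+(b+1)|D|$. Choose a map $g:E\to D$ that preserves regions, sends each $X\in H$ to $o_X^\J$, and gives every large element of $D$ more than $b$ preimages. Items 1--3 of $\Ax(\Sigma)$ show that $g$ exists and is onto.

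\smallskip\noindent\emph{Claim.} If $y\in E$, $d\in N$ and $\ext(y)=g^{-1}[e(d)]$, then $g(y)=d$.

\smallskip
Since $|\ext(y)|\le b$, the set $e(d)$ has no large element. So $\ext(y)$ is a set of small elements with non-empty profile, that is, a member of $H$. As $\ext$ is injective and is the identity on $H$, we get $y=\ext(y)\in H$. Then $e(o_y^\J)=g[y]=e(d)$, and coherence gives $g(y)=o_y^\J=d$. This proves the claim.

For $d\in N$ let $r(d)$ be the length of the longest chain of named elements, under $x\in e(y)$, that ends in $d$. List $N$ as $d_1,\dots,d_m$ by increasing $r(d)$, breaking ties by increasing $|e(d)|$. Then $d_i\in e(d_j)$ implies $i<j$, and $e(d_i)\subseteq e(d_j)$ implies $i\le j$.

We extend $E$, $g$ and $\ext$ in stages $j=1,\dots,m$. The elements created at stage $j$ are mapped to $d_j$ and get its region. Let $Y_j=g^{-1}[e(d_j)]$ at the start of that stage. By the choice of order, this preimage never grows again. Stage $j$ does two things.
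\begin{enumerate}
\item If $Y_j$ is not yet a value of $\ext$, create an element with that value.
\item If $d_j=t_p^\J$, create an element for each subset of $Y_j$ of profile $p$ that is not yet a value, and give it that value.
\end{enumerate}
The profiles are correct. In the first case, $\prof(Y_j)=\prof(e(d_j))=\pi(d_j)$. In the second, $\pi(t_p^\J)=\prof(F_p)=p$, because $p$ is an intersection of values that $\sigma$ takes on $D$. The map $\ext$ stays injective. It also stays acyclic, because the value at a new element contains only older elements.

No earlier stage $i<j$ creates the value $Y_j$. Otherwise $Y_j\subseteq Y_i$, hence $e(d_j)\subseteq e(d_i)$ and $j\le i$. If $Y_j$ is the value at an element $y$ of the seed, the claim gives $g(y)=d_j$. So in every case there is an element $y_j$ with $g(y_j)=d_j$ and $\ext(y_j)=Y_j$.

Let $D'$ be the final set of elements. If $X\subseteq D'$ has profile $p$, then $t_p$ occurs in $\Ax(\Sigma)$, and $X\subseteq Y_j$ for the $j$ with $d_j=t_p^\J$. Hence $X$ is a value of $\ext$.

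Choose a right inverse $\iota$ of $g$ with $\iota(d_j)=y_j$. Lemma~\ref{lem:copy} gives a classical model $\J'$ of $\Kb$ on $D'$. For an axiom $a\eqm C$ of $\Kb$ with $a^\J=d_j$, we have $\ext(a^{\J'})=Y_j=C^{\J'}$. The additional named elements $o_X^\J$ and $t_p^\J$ have non-empty $\pi$, so $\ext$ has the required domain. Thus $\ext$ is a decoding of $\J'$, and the proof of Lemma~\ref{lem:collapse} turns $\J'$ into a finite model. \qed
\end{proof}

\begin{theorem}\label{thm:exp}
Consistency in $\DL{SHIMP}$ and in $\DL{SHQMP}$ can be decided in deterministic time $2^{{\rm poly}(n)+2^{{\rm poly}(w)}}$, where $w=\tow(2^k)$. In particular, it is in ExpTime for each fixed $k$, and for $k\le\log\log^*n-1$.
\end{theorem}

\begin{proof}
There are $2^{{\rm poly}(w)}$ candidates, and each $\Ax(\Sigma)$ has size ${\rm poly}(w)$. By Lemma~\ref{lem:axioms}, $\Sigma$ is a skeleton exactly when $\Ax(\Sigma)$ is consistent with the powertype axioms. By Theorem~\ref{thm:nexp} we can thus list the skeletons in time $2^{2^{{\rm poly}(w)}}$.

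For each skeleton we test whether $\Kb\cup\Ax(\Sigma)$ has a good classical model. For all of its axioms $a\eqm C$ and $a'\eqm C'$, possibly equal, and all $i\in[k]$, choose one side of each row below. Each occurrence of $u$ is a new individual.
\[
\begin{array}{l@{\qquad\text{or}\qquad}l}
a=a',\ \ C\equiv C' & a\ne a',\ \ \bigl((C\sqcap\neg C')\sqcup(C'\sqcap\neg C)\bigr)(u)\\[2pt]
B_i(a),\ \ C\sqsubseteq A_i & \neg B_i(a),\ \ (C\sqcap\neg A_i)(u)\\[2pt]
C'(a) & \neg C'(a)
\end{array}
\]
Draw an edge from $a\eqm C$ to $a'\eqm C'$ when $C'(a)$ is chosen, and keep only the acyclic choices. For each of them, add the chosen statements and delete the Mbox. This gives $2^{{\rm poly}(n+w)}$ knowledge bases of $\DL{SHOI}$ or of $\DL{SHOQ}$, each of size ${\rm poly}(n+w)$. All their models are good classical models of $\Kb\cup\Ax(\Sigma)$, and every good classical model expands to a model of one of them. We test them by Theorem~\ref{thm:classical} and accept if one is consistent.

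If $\Kb$ has a model, then by Lemma~\ref{lem:axioms} it expands to a model of $\Kb\cup\Ax(\Sigma)$ for its skeleton $\Sigma$. Every model is good, so we accept. If we accept, Theorem~\ref{thm:classical} gives a finite good classical model, and $\Kb$ is consistent by Theorem~\ref{thm:closure}.

Finally, let $k\le\log\log^*n-1$. For large $n$ we have $2^k+2<\log^*n$, so $2^{2^w}<n$. Hence $2^{{\rm poly}(w)}=O(n)$. \qed
\end{proof}

The proof also shows that $\DL{SHIMP}$ and $\DL{SHQMP}$ have the finite model property, with no bound on $k$.

\section{Lower Bounds}

There is a fixed finite set of tiles, with horizontal and vertical matching relations, for which the following problem is NExpTime-hard~\cite{BGG97,Tobies00}. Given $m\ge1$ in unary and a word of at most $m$ tiles, can the $2^m\times2^m$ torus be tiled so that its bottom row starts with that word? We follow the counting argument of Tobies~\cite{Tobies00}.

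An \emph{$m$-gadget} is a knowledge base with a concept name $G$ that has at most $4^m$ elements in every model and exactly $4^m$ elements in some model.

\begin{lemma}\label{lem:tiling}
Given an $m$-gadget and a tiling instance with parameter $m$, one can add $\DL{ALC}$ axioms in polynomial time so that the result is consistent if and only if a tiling exists.
\end{lemma}

\begin{proof}
Use new concept names for the tiles and for the bits of two numbers $x,y<2^m$. Assert that $G$ has an element, and add $G\sqsubseteq\exists R_1.G\sqcap\exists R_2.G$ for new roles $R_1,R_2$. The usual counter axioms make each $R_1$-edge increment $x$ modulo $2^m$ and preserve $y$, and symmetrically for $R_2$. Further axioms give each element of $G$ exactly one tile, enforce the matching relations along $R_1$ and $R_2$, and fix the initial tiles.

In a model, all $4^m$ pairs $(x,y)$ occur in $G$. Each therefore occurs exactly once, and the tiles form a tiling. Conversely, a tiling can be placed on any model of the gadget in which $G$ has $4^m$ elements. \qed
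\end{proof}

\begin{theorem}\label{thm:lower}
Consistency is NExpTime-hard in $\DL{ALCOMP}$ and in $\DL{ALCIQMP}$ with $k=1$. For every $\varepsilon>0$, it is NExpTime-hard in $\DL{ALCMP}$ with $k\le(1+\varepsilon)\log\log^*n$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:tiling}, it suffices to construct gadgets in polynomial time.

With nominals, let $U$ be the union of $2m$ pairwise different nominals, and add $G\eqm\Pow(U)$.

In $\DL{ALCIQMP}$, the axioms $U\equiv\bot$ and $L_0\eqm\Pow(U)$ make $L_0$ a singleton. For $j<2m$ add $L_j\sqsubseteq{\le}2\,R.\top$ and $L_{j+1}\sqsubseteq\exists R^-.L_j$, and let $G\equiv L_{2m}$. Then $G$ has at most $4^m$ elements. A complete binary tree with root $\emptyset$, whose other nodes are atoms, attains the bound.

In $\DL{ALCMP}$ we build a tower of power sets whose levels share their axioms. Starting from $2m$, apply $u\mapsto\lceil\log(u+1)\rceil$ until $2$ is reached. In reverse order, this gives numbers $2=u_1<\dots<u_r=2m$ with
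\[ r=O(\log^*m)\qquad\text{and}\qquad u_{j+1}<2^{u_j}\le2u_{j+1}+1. \]
Three powertype axioms, starting from an empty concept, define the sets $V_1,V_2,V_3$. Let $U_1$ denote $V_3\setminus V_2$, which consists of two sets of equal rank.

Let $l\ge2$ be least with $\binom{l}{\lfloor l/2\rfloor}\ge r$. Choose distinct $p_1,\dots,p_r\subseteq[l]$ of size $\lfloor l/2\rfloor$. Declare the concepts $U_1,\dots,U_r$ pairwise disjoint. For $i\in[l]$ and $j\in[r]$ add
\[ A_i\equiv\bigsqcup_{j:\,i\in p_j}U_j,\qquad B_i\eqm\Pow(A_i),\qquad W_j\equiv\bigsqcap_{i\in p_j}B_i. \]
An element of $\bigcap_{i\in p_j}A_i$ lies in exactly one $U_{j'}$. Then $p_j\subseteq p_{j'}$, so $j=j'$. The intersection is therefore $U_j$, and $W_j$ denotes $\Pow(U_j)$.

For $j<r$ add $U_{j+1}\sqsubseteq W_j$, and assert that $2^{u_j}$ new, pairwise different individuals lie in $W_j$. Assert that $u_{j+1}$ of them lie in $U_{j+1}$ and that the others do not. By induction, $U_j$ has exactly $u_j$ elements. So $G\equiv W_r$ has exactly $4^m$ elements.

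To obtain a model, choose $U_{j+1}$ among the non-empty subsets of $U_j$. All members of $U_j$ then have the same rank, and this rank increases with $j$. Hence the $U_j$ are disjoint. A sufficiently large $V_t$ serves as the domain.

The gadget has $l+3$ powertype axioms. Since $\binom{l}{\lfloor l/2\rfloor}\ge2^l/(l+1)$, we have $l+3\le(1+o(1))\log\log^*m$. The size $n$ of the output is at least $m$. So the required bound on $k$ holds for all but finitely many instances, and these can be answered directly. \qed
\end{proof}

We can now collect the main result.

\begin{corollary}[Complexity of $\DL{LMP}$]
Let $\DL L$ extend $\DL{ALC}$ by any of the features $\DL S,\DL H,\DL O,\DL I,\DL Q$, possibly none.
\begin{enumerate}
\item Suppose $\DL L$ is contained in $\DL{SHI}$ or in $\DL{SHQ}$. Consistency in $\DL{LMP}$ is ExpTime-complete under any fixed bound on $k$, and for $k\le\log\log^*n-1$. For every $\varepsilon>0$, it is NExpTime-complete for $k\le(1+\varepsilon)\log\log^*n$.
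\item For every other such $\DL L$, it is NExpTime-complete already for $k=1$.
\item With no bound on $k$, it is NExpTime-complete for every such $\DL L$, and it is N2ExpTime-complete for $\DL{SROIQMP}$.
\end{enumerate}
\end{corollary}

The upper bounds are Theorems~\ref{thm:nexp} and~\ref{thm:exp}. NExpTime-hardness is Theorem~\ref{thm:lower}, since each logic in item~2 contains $\DL{ALCO}$ or $\DL{ALCIQ}$. The other lower bounds hold with an empty Mbox: $\DL{ALC}$ is ExpTime-hard~\cite{Schild91} and $\DL{SROIQ}$ is N2ExpTime-hard~\cite{Kazakov08}.

\section{Related Work}

The semantics and the collapse in Lemma~\ref{lem:collapse} come from~\cite{Motz15,MRS15}. For $k=0$, goodness amounts to the equality transference and the absence of circularities that their tableau rules enforce. Those rules inspect only named sets. Powertype axioms also constrain anonymous elements, which is why we need schedules and seeds.

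Meta-modelling under HiLog or Henkin semantics is decidable for expressive logics~\cite{Motik07,DLR11,KKH16}. Guessing the equalities between names, as we do in Theorem~\ref{thm:exp}, is familiar from that work. There, a subset of a concept need not be an object. The same is true in~\cite{GP19}, where the power set of $A$ is read as $\Pow(A^\I)\cap\Delta^\I$ and is translated into $\DL{ALCOI}$.

The full power set has been studied without roles in computable set theory. Cantone~\cite{Cantone91} proved that quantifier-free set formulas with Boolean operations, membership, singleton and power set are decidable. Following the growth of Venn regions rank by rank is the idea of the formative processes of Cantone, Omodeo and Ursino~\cite{COU02}. Pumping along cycles of regions appears in~\cite{CU14}. Our schedules must in addition preserve the exact size of every type, because number restrictions depend on these sizes.

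For finite models of two-variable logic with counting, the possible sizes of types are known to form a semilinear set~\cite{KT15,BLT25}. Benedikt, Lu and Tan~\cite{BLT25} combine this with decidable global cardinality constraints. Theorem~\ref{thm:spectrum} is the form of this idea that we need, with arbitrary cardinals and systems of exponential size.

\section{Conclusions and Future Work}

The ExpTime bound for $\DL{ALCM}$ extends to $\DL{SHI}$ and $\DL{SHQ}$ with a number of powertype axioms that we have determined up to a factor $1+o(1)$. The threshold $\log\log^*n$ is an asymptotic statement, and the dependence on $k$ in Theorem~\ref{thm:exp} makes that procedure impractical. It would be useful to find natural conditions on ontologies that keep the skeletons small.

Two extensions are not covered here. The first is to allow domains of transfinite rank, since our proofs use the finite bound on ranks. The second is to equate individuals with roles. This brings in Cartesian products, whose complexity in Boolean set theory was recently determined by Cantone and Ursino~\cite{CU26}.

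\end{document}
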